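# Huber-Strassen Theory for Nearly 2-Monotone Coherent Lower Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber-Strassen theory provides least favorable pairs for 2-monotone capacities and identifies them as the minimizers of convex functionals. We extend it to capacities that violate the 2-monotonicity inequality by at most $\varepsilon$. Any two such coherent lower probabilities on a finite set can be lowered by at most $6\varepsilon\ln(e/\varepsilon)$ so that the existence, the description and the functional characterization of least favorable pairs hold exactly. This bound is independent of the size of the set, and its order is optimal among such bounds. It applies even to capacities that stay far from all 2-monotone ones. Without coherence, an additional term of order $\varepsilon\ln\ln n$ is sufficient on $n$ points, and is needed in the worst case. For weakly compact families on Polish spaces we obtain a pair that is least favorable up to $6\varepsilon\ln(e/\varepsilon)$.

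**Keywords.** Least favorable pairs, Huber-Strassen theory, coherent lower probabilities, approximate 2-monotonicity, polarization.

## 1 Introduction

Huber and Strassen [13] proved that a testing problem between two 2-monotone capacities on a Polish space contains a pair of probability measures that is hardest for all priors at once. This least favorable pair can be found by minimizing any one functional from a large class. For finite spaces, Bronevich [6] described all least favorable pairs through a chain of sets and characterized them by functionals [6, Theorem 1]. Chan and Ma [9] obtained related equivalences for general strictly convex divergences, again under exact submodularity and supermodularity.

This assumption cannot simply be dropped, since the existence of least favorable pairs against all alternatives forces 2-monotonicity [5,13]. Work on more general models has therefore concentrated on existence criteria and special classes [4,8]. Another possibility is to replace a coherent lower probability by a 2-monotone outer approximation [7,17]. Chierichetti, Dasgupta and Kumar [10] showed that a set function on $n$ points that violates submodularity by at most $\varepsilon$ is within $\varepsilon n^2/16$ of a submodular function. One of their examples shows that the distance need not tend to zero with $\varepsilon$ uniformly in $n$, even for coherent capacities (see Example 1). So the classical theorem cannot be transferred in this way with an error independent of the space.

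We show that the theorem is nevertheless stable. Let two coherent lower probabilities on a finite set violate 2-monotonicity by at most $\varepsilon$. We find coherent outer approximations within $6\varepsilon\ln(e/\varepsilon)$ of them that have least favorable pairs, and these pairs admit the same description and characterization as in [6] (Theorem 1). For $\varepsilon=0$ this is the known result. The order $\varepsilon\ln(1/\varepsilon)$ is the best possible uniformly in the space (Theorem 2). Since the number of points does not enter, an approximate version passes to weakly compact families on Polish spaces (Proposition 4 and Corollary 1).

The proof has two parts. A fixed point argument extends the Huber-Strassen inequalities to arbitrary capacities on a finite set. The enlargement that it requires is the gap between the Choquet integral and its convex closure, and this amount is exact. We then estimate the gap. It vanishes in the 2-monotone case [16], and Ajayi, Lee and Schaefer [1] bounded it for a related notion of approximate submodularity, with a bound that grows with $n$. We remove the dependence on $n$ by combining coherence with Arıkan's polarization process [2,3]. A classical dimension-free result of this kind is the theorem of Kalton and Roberts [15], which requires two-sided approximate additivity.

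## 2 Technical preliminaries

Unless stated otherwise, $X$ is a finite set with $n$ elements. We use the following classes of set functions on $2^X$, as in [6]:

1) $M_{mon}$ consists of the *monotone measures*, or capacities: nondecreasing set functions with $\mu(\varnothing)=0$ and $\mu(X)=1$;

2) $M_{pr}$ consists of the probability measures, for which we abbreviate $P(\{x\})$ to $P(x)$;

3) $M_{coh}$ consists of the *coherent lower probabilities*, i.e. the lower envelopes of nonempty closed subsets of $M_{pr}$.

The dual of $\mu$ is always denoted by $v$, so $v(A)=1-\mu(A^c)$. Likewise $v_i$ and $v_i'$ are the duals of $\mu_i$ and $\mu_i'$. For $\delta\ge0$ put
$$core_\delta(\mu)=\{P\in M_{pr}\mid P\ge\mu-\delta\}=\{P\in M_{pr}\mid P\le v+\delta\},$$
and $core(\mu)=core_0(\mu)$. The *defect* of $\mu$ is
$$\operatorname{def}(\mu)=\sup_{A,B}\,[v(A\cup B)+v(A\cap B)-v(A)-v(B)]\in[0,1].$$
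Defect zero means that $\mu$ is *2-monotone*, or equivalently that $v$ is *2-alternating* (submodular). Such measures $\mu$ are coherent. We write
$$\Delta(\varepsilon)=6\varepsilon\ln(e/\varepsilon)\quad(0<\varepsilon\le1),\qquad\Delta(0)=0.$$

The Choquet integral of $f\ge0$ is $C_v(f)=\int_0^\infty v(\{f\ge s\})\,ds$. It is monotone and positively homogeneous, and $C_v(f+c)=C_v(f)+c$ for constants $c\ge0$. If the sets $B$ form a chain and $\beta_B\ge0$, then $C_v(\sum\beta_B1_B)=\sum\beta_Bv(B)$. For a random subset $S$ of $X$ let $f_S(x)=\Pr(x\in S)$, and define
$$\kappa(\mu)=\sup_S\,[C_v(f_S)-E\,v(S)]\in[0,1].$$
This is the gap mentioned in the introduction. It is zero for probability measures.

Bold letters denote pairs, and $core_\delta(\boldsymbol\mu)=core_\delta(\mu_0)\times core_\delta(\mu_1)$. When the second hypothesis has prior probability $t\in[0,1]$, the minimax error of nonrandomized tests is
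$$q_{\boldsymbol\mu}(t)=\inf_A\,[(1-t)v_0(A)+tv_1(A^c)].$$
This also defines $q_{\mathbf P}$ for pairs of probability measures. All these functions are 1-Lipschitz and vanish at $0$ and $1$. Clearly
$$q_{\mathbf P}\le q_{\boldsymbol\mu}+\delta\quad\text{for }\mathbf P\in core_\delta(\boldsymbol\mu).\tag{1}$$
A pair $\mathbf Q\in core(\boldsymbol\mu)$ is *least favorable* if $q_{\mathbf Q}=q_{\boldsymbol\mu}$.

A *normalized likelihood ratio* of $\mathbf Q$ is a function $y:X\to[0,1]$ with $dQ_0=y\,d(Q_0+Q_1)$. For such a function,
$$(1-t)Q_0(A)+tQ_1(A^c)=t+\int_A(y-t)\,d(Q_0+Q_1).\tag{2}$$
Hence the infimum defining $q_{\mathbf Q}(t)$ is attained at $A_t=\{y\le t\}$, and
$$q_{\mathbf Q}(t)=t-\int_X(t-y)_+\,d(Q_0+Q_1).\tag{3}$$

We say that $\mathbf Q$ *dominates* $\boldsymbol\mu$ if it has a normalized likelihood ratio that satisfies the Huber-Strassen inequalities
$$v_0(A_t)\le Q_0(A_t),\qquad v_1(A_t^c)\le Q_1(A_t^c),\qquad t\in[0,1].\tag{4}$$
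In this case $q_{\boldsymbol\mu}\le q_{\mathbf Q}$. In particular, a dominating pair that lies in $core(\boldsymbol\mu)$ is least favorable.

## 3 Huber-Strassen theory without 2-monotonicity

We first determine how far from the cores one has to go to find a dominating pair. For 2-monotone measures the following lemma is the greedy theorem of Edmonds [11] and Shapley [19].

**Lemma 1.** *Let $\mu\in M_{mon}$ and let $\Gamma$ be a chain of sets. There is $P\in core_{\kappa(\mu)}(\mu)$ such that $P(B)\ge v(B)$ for all $B\in\Gamma$.*

**Proof.** Write $\kappa=\kappa(\mu)$ and suppose that there is no such $P$. By the minimax theorem there are $\alpha_A\ge0$, $A\subseteq X$, and $\beta_B\ge0$, $B\in\Gamma$, such that
$$\sum_A\alpha_A[P(A)-v(A)-\kappa]+\sum_B\beta_B[v(B)-P(B)]>0$$
for every $P\in M_{pr}$. Put $f=\sum\alpha_A1_A$, $g=\sum\beta_B1_B$ and $c=\min(f-g)$. Taking for $P$ a Dirac measure at a point where this minimum is attained, we get
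$$c>\sum_A\alpha_A[v(A)+\kappa]-\sum_B\beta_Bv(B)\ge C_v(f)-C_v(g).$$
The second inequality uses the definition of $\kappa$ and homogeneity. But $f\ge g+c$ implies $C_v(f)-C_v(g)\ge c$, a contradiction. ∎

**Proposition 1.** *For any $\mu_0,\mu_1\in M_{mon}$ there is a pair $\mathbf Q$ that dominates $\boldsymbol\mu$ and satisfies $Q_i\in core_{\kappa(\mu_i)}(\mu_i)$, $i=0,1$.*

**Proof.** For $y\in[0,1]^X$ define
$$F_0(y)=\{P\in core_{\kappa(\mu_0)}(\mu_0)\mid P(y\le t)\ge v_0(y\le t)\text{ for all }t\},$$
$$F_1(y)=\{P\in core_{\kappa(\mu_1)}(\mu_1)\mid P(y>t)\ge v_1(y>t)\text{ for all }t\}.$$
These sets are convex, and they are nonempty by Lemma 1.

If $A=\{y\le t\}$ differs from $\varnothing$ and $X$, then $\max_Ay<\min_{A^c}y$. So $A$ is also a sublevel set of every function close enough to $y$. The constraints for $\varnothing$ and $X$ always hold. It follows that $F_0$ and $F_1$ have closed graphs.

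Let $Y(P_0,P_1)$ be the set of normalized likelihood ratios of $(P_0,P_1)$. It is nonempty and convex, and $Y$ has a closed graph. By Kakutani's theorem [14], a correspondence from a compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. Apply this on $[0,1]^X\times M_{pr}\times M_{pr}$ to
$$(y,P_0,P_1)\mapsto Y(P_0,P_1)\times F_0(y)\times F_1(y).$$
A fixed point $(y,Q_0,Q_1)$ has the required properties. ∎

The enlargement in Proposition 1 is exact for every individual capacity.

**Proposition 2.** *Let $\mu\in M_{mon}$ and $\delta\ge0$. Then $\delta\ge\kappa(\mu)$ iff for every $R\in M_{pr}$ there is $Q\in core_\delta(\mu)$ such that $(Q,R)$ dominates $(\mu,R)$.*

**Proof.** If $\delta\ge\kappa(\mu)$, apply Proposition 1, noting that $\kappa(R)=0$ and $core(R)=\{R\}$.

Conversely, fix a random set $S$. Order the points so that $f_S(x_1)\ge\dots\ge f_S(x_n)$, and put $B_j=\{x_1,\dots,x_j\}$. For $0<\eta<1$ take $R(x_j)$ proportional to $\eta^j$, and let $Q_\eta$ be the corresponding element of $core_\delta(\mu)$. The set
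$$A=\{x\mid Q_\eta(x)\le R(x)/R(x_j)\}$$
is a sublevel set of the normalized likelihood ratio. It contains $B_j$, and $Q_\eta(A\setminus B_j)\le n\eta$. Therefore
$$v(B_j)\le v(A)\le Q_\eta(A)\le Q_\eta(B_j)+n\eta.$$
A limit point $P$ of $Q_\eta$ as $\eta\to0$ satisfies $P\le v+\delta$ and $P(B_j)\ge v(B_j)$ for all $j$. Hence
$$C_v(f_S)\le\int f_S\,dP=E\,P(S)\le E\,v(S)+\delta.\qquad∎$$

Our next task is to bound $\kappa$ in terms of the defect. For finite binary words $\sigma$ define increasing bijections $Z_\sigma$ of $[0,1]$ by
$$Z_\varnothing(p)=p,\qquad Z_{\sigma0}=Z_\sigma^2,\qquad Z_{\sigma1}=2Z_\sigma-Z_\sigma^2.$$
Let $Z_L(p)$ be the value of $Z_\sigma(p)$ when $\sigma$ consists of the first $L$ terms of a sequence of independent fair bits. This is a martingale with mean $p$, namely the polarization process of the erasure channel [2]. For $0<\gamma<1$ put
$$b(L,\gamma)=\sup_{p\in[0,1]}\,[p-\Pr(Z_L(p)\ge1-\gamma)].$$
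Part a) below rests on an estimate of Hajek [3, Lemma 1], whose proof we recall. Part b) follows the bootstrapping idea of [3].

**Lemma 2.** *Let $\rho=\sqrt3/2$. For integers $L,M\ge0$:*

*a) $b(L,\gamma)\le\rho^L/(2\sqrt\gamma)$;*

*b) if $0<\varepsilon\le1/16$, then $b(L+M,\gamma)\le b(L,\varepsilon)+16\varepsilon+(11/12)^M\log_2(1/\gamma)$.*

**Proof.** a) Let $g(z)=\sqrt{z(1-z)}$. By the Cauchy-Schwarz inequality,
$$g(z^2)+g(2z-z^2)=g(z)\left[\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\right]\le\sqrt3\,g(z).$$
Thus $E\,g(Z_L)\le\rho^L/2$. For $z<1-\gamma$ we have $z\le g(z)/\sqrt\gamma$. Consequently
$$p=E\,Z_L\le\Pr(Z_L\ge1-\gamma)+\rho^L/(2\sqrt\gamma).$$

b) Put $W_l=1-Z_l$ and $Y_l=\log_2(1/W_l)$, with the convention $1/\infty=0$. Condition on any values of the first $L$ bits for which $W_L\le\varepsilon$. Let $G_l$ be the event that $Y_L,\dots,Y_l\ge4$. The maximal inequality for the nonnegative martingale $W$ gives $\Pr(G_{L+M}^c)\le16\varepsilon$.

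At each step, one value of the bit doubles $Y_l$ and the other decreases it by at most $1$. So on $G_l$ the conditional mean of $1/Y_{l+1}$ is at most
$$\frac12\left(\frac1{2Y_l}+\frac1{Y_l-1}\right)\le\frac{11}{12\,Y_l}.$$
By induction, $E[1_{G_{L+M}}/Y_{L+M}]\le(11/12)^M$. Markov's inequality now bounds the conditional probability of $W_{L+M}>\gamma$ by $16\varepsilon+(11/12)^M\log_2(1/\gamma)$. This proves b). ∎

**Proposition 3.** *Let $\mu\in M_{mon}$ and $\operatorname{def}(\mu)\le\varepsilon\le1$.*

*a) If $\mu$ is coherent, then $\kappa(\mu)\le\Delta(\varepsilon)$.*

*b) In general, for $n\ge3$ and $\varepsilon>0$, we have $\kappa(\mu)\le22\,\varepsilon\ln(e/\varepsilon)+6\,\varepsilon\ln\ln n$.*

**Proof.** Since $\kappa\le1$, we may assume that $\varepsilon<1$ in a) and that $\varepsilon\le1/16$ in b). We may also assume $\varepsilon>0$, because the case $\varepsilon=0$ of a) follows by passing to the limit.

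Fix a random set $S$ and write $f=f_S$. Starting from $S_\varnothing=S$, define
$$S_{\sigma0}=S_\sigma\cap S_\sigma',\qquad S_{\sigma1}=S_\sigma\cup S_\sigma',$$
where $S_\sigma'$ is an independent copy of $S_\sigma$. Then $\Pr(x\in S_\sigma)=Z_\sigma(f(x))$, and
$$E\,v(S_{\sigma0})+E\,v(S_{\sigma1})\le2E\,v(S_\sigma)+\varepsilon.$$
Hence, for every $N$,
$$2^{-N}\sum_{|\sigma|=N}E\,v(S_\sigma)\le E\,v(S)+N\varepsilon/2.\tag{5}$$

Take $\gamma=\varepsilon$ in case a) and $\gamma=\varepsilon/n$ in case b). Put $t_\sigma=Z_\sigma^{-1}(1-\gamma)$ and $B_\sigma=\{f\ge t_\sigma\}$. Each point of $B_\sigma$ belongs to $S_\sigma$ with probability at least $1-\gamma$. We claim that
$$E\,v(S_\sigma)\ge v(B_\sigma)-\varepsilon.\tag{6}$$
In case a), coherence gives $P\le v$ with $P(B_\sigma)=v(B_\sigma)$. Then $E\,v(S_\sigma)\ge E\,P(S_\sigma)\ge(1-\varepsilon)v(B_\sigma)$. In case b), $S_\sigma\supseteq B_\sigma$ with probability at least $1-\varepsilon$, and (6) follows from monotonicity.

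Let $p_j$ be the distinct values of $f$. There are $c_j\ge0$ with sum $1$ such that $v(\{f\ge s\})=\sum_{j:\,p_j\ge s}c_j$ for all $s$. In particular $C_v(f)=\sum c_jp_j$. Therefore
$$2^{-N}\sum_{|\sigma|=N}v(B_\sigma)=\sum_jc_j\Pr(Z_N(p_j)\ge1-\gamma)\ge C_v(f)-b(N,\gamma).$$
Together with (5) and (6), this gives
$$\kappa(\mu)\le N\varepsilon/2+\varepsilon+b(N,\gamma).\tag{7}$$

Let $L$ be the least integer with $\rho^L\le\varepsilon^{3/2}$. Then $L\le10.5\ln(1/\varepsilon)+1$, and $b(L,\varepsilon)\le\varepsilon/2$ by Lemma 2. In case a), take $N=L$ in (7) to get
$$\kappa(\mu)\le5.25\,\varepsilon\ln(1/\varepsilon)+2\varepsilon\le\Delta(\varepsilon).$$

In case b), take $N=L+M$ with $M=\lceil12\ln(\varepsilon^{-1}\log_2(n/\varepsilon))\rceil$. Lemma 2 gives $b(N,\gamma)\le17.5\,\varepsilon$. Since $\log_2(n/\varepsilon)\le(\ln n)/(\varepsilon\ln2)$, we have $M\le12\ln\ln n+24\ln(1/\varepsilon)+6$. So (7) yields
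$$\kappa(\mu)\le\varepsilon\,[6\ln\ln n+17.25\ln(1/\varepsilon)+22].\qquad∎$$

**Example 1.** Let $w$ be the dual of any coherent lower probability. Let $g$ be an increasing concave function with $g(0)=0$ and $g(1)=1$. Then $v=g\circ w$ is a maximum of 2-alternating capacities $g\circ P$, so its dual is coherent. Since $w(A\cup B)\le2\max\{w(A),w(B)\}$, the defect is at most
$$\sup_p\,[g(\min\{2p,1\})-g(p)].$$
For instance, $v=w^\alpha$ with $0<\alpha\le1$ gives defect at most $2^\alpha-1\le\alpha$, whatever $w$ and $X$ are.

Now split $X$ into $m$ blocks $X_i$ of size $m$, and take
$$v(A)=\frac{\log_2(1+\max_i|A\cap X_i|)}{\log_2(1+m)}.$$
This capacity has the form above, with defect at most $1/\log_2(1+m)$. Thus $\kappa\to0$ as $m\to\infty$. On the other hand, the function $\log_2\max_i|A\cap X_i|$, set to zero at $\varnothing$, is at uniform distance $\Omega(\log m)$ from every submodular function [10, Section 5]. It differs from our numerator by at most $1$. Hence the distance from $v$ to the 2-alternating capacities stays bounded away from zero.

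Because Proposition 3 a) does not involve $n$, it can be used on infinite spaces. There the defect, the cores and $q$ are defined through Borel sets and Borel probability measures. Formulas (1)–(3) remain valid.

**Proposition 4.** *Let $X$ be a Polish space. Let $\mu_0,\mu_1$ be the lower envelopes of nonempty weakly compact sets $\mathcal P_0,\mathcal P_1$ of Borel probability measures, with defects at most $\varepsilon\le1$. Put $\delta=\Delta(\varepsilon)$. Then there is $\mathbf Q\in core_\delta(\boldsymbol\mu)$ such that*
$$q_{\boldsymbol\mu}\le q_{\mathbf Q}\le q_{\boldsymbol\mu}+\delta.$$
*Moreover, for each $\eta>0$ there is a Borel function $y$ with finitely many values such that, for all $t\in[0,1]$,*
$$(1-t)v_0(y\le t)+tv_1(y>t)\le q_{\boldsymbol\mu}(t)+\delta+\eta.$$

**Proof.** The restriction of $\mu_i$ to a finite subalgebra is coherent and has defect at most $\varepsilon$. So Propositions 1 and 3 apply to it.

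Suppose first that $X$ is a compact metric space, and write $A^r$ for the closed $r$-neighborhood of $A$. For closed $F$ we have $v_i(F^r)\downarrow v_i(F)$ as $r\downarrow0$. Indeed, choose $P_r\in\mathcal P_i$ with $P_r(F^r)\ge v_i(F^r)-r$. A weak limit point $P\in\mathcal P_i$ satisfies $P(F^s)\ge\lim_rv_i(F^r)$ for every $s>0$, and we let $s\downarrow0$.

Take a finite Borel partition of $X$ with cells of diameter at most $1/m$. Apply Proposition 1 to it, and place the masses of each cell at one point of that cell. The resulting pair $\mathbf Q^m$ satisfies
$$Q_i^m(A)\le v_i(A^{1/m})+\delta,\qquad q_{\mathbf Q^m}\ge q_{\boldsymbol\mu}.$$
Let $\mathbf Q$ be a weak limit along a subsequence. For closed $F$, the portmanteau theorem applied to the open $r$-neighborhood of $F$ gives $Q_i(F)\le v_i(F^{2r})+\delta$. Let $r\downarrow0$ and use inner regularity. This gives $Q_i\le v_i+\delta$ on all Borel sets.

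The value $q_{\mathbf P}(t)$ is the infimum of $(1-t)\int\varphi\,dP_0+t\int(1-\varphi)\,dP_1$ over continuous $\varphi:X\to[0,1]$. It is therefore weakly upper semicontinuous in $\mathbf P$, and $q_{\mathbf Q}\ge q_{\boldsymbol\mu}$. The upper bound is (1).

A general Polish space $X$ embeds as a Borel subset of a compact metric space $\bar X$. The families $\mathcal P_i$ remain weakly compact on $\bar X$, with upper envelopes $A\mapsto v_i(A\cap X)$. The defects and $q_{\boldsymbol\mu}$ do not change. Construct $\mathbf Q$ on $\bar X$, and take its image under a map that fixes $X$ pointwise and sends $\bar X\setminus X$ to one point of $X$. This preserves $Q_i\le v_i+\delta$ and cannot decrease $q_{\mathbf Q}$.

For the last assertion, choose nearly optimal sets for $q_{\boldsymbol\mu}(t)$ at the points of a fine finite grid. By the Lipschitz property, the minimax error over the finite algebra they generate is at most $q_{\boldsymbol\mu}+\eta$ everywhere. Take $y$ from Proposition 1 on this algebra, and apply (4) and (1). ∎

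## 4 Least favorable pairs as minimizers of functionals

For a convex function $\Phi\in C^2[0,1]$ put
$$H_\Phi(\mathbf P)=\int_X\Phi\left(\frac{dP_0}{d(P_0+P_1)}\right)d(P_0+P_1).$$
Taylor's formula gives $\Phi(y)=\Phi(1)+\Phi'(1)(y-1)+\int_0^1(t-y)_+\Phi''(t)\,dt$. Combining it with (3), we obtain the standard representation (cf. [6, Corollary 3])
$$H_\Phi(\mathbf P)=2\Phi(1)-\Phi'(1)+\int_0^1(t-q_{\mathbf P}(t))\,\Phi''(t)\,dt.\tag{8}$$

We can now state the main result.

**Theorem 1.** *Let $X$ be finite and $\mu_0,\mu_1\in M_{mon}$. There are $\mu_0',\mu_1'\in M_{coh}$ and a function $y:X\to[0,1]$, with sublevel sets $A_t=\{y\le t\}$, that have the following properties.*

*a) $core(\mu_i)\subseteq core(\mu_i')\subseteq core_{\kappa(\mu_i)}(\mu_i)$. In particular, if $\mu_i$ is coherent and $\operatorname{def}(\mu_i)\le\varepsilon\le1$, then*
$$\mu_i-\Delta(\varepsilon)\le\mu_i'\le\mu_i.$$

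*b) A least favorable pair for $\boldsymbol\mu'$ exists.*

*c) For every $\Phi\in C^2[0,1]$ with $\Phi''>0$ and every $\mathbf R\in core(\boldsymbol\mu')$, the following conditions are equivalent:*

1) *$\mathbf R$ minimizes $H_\Phi$ on $core(\boldsymbol\mu')$;*

2) *$q_{\mathbf P}\le q_{\mathbf R}$ for all $\mathbf P\in core(\boldsymbol\mu')$;*

3) *$\mathbf R$ is least favorable for $\boldsymbol\mu'$;*

4) *$y$ is a normalized likelihood ratio of $\mathbf R$, and $R_0(A_t)=v_0'(A_t)$, $R_1(A_t)=\mu_1'(A_t)$ for all $t\in[0,1]$.*

**Proof.** Take $\mathbf Q$ and $y$ from Proposition 1, and define
$$K_0=\{P\in core_{\kappa(\mu_0)}(\mu_0)\mid P(A_t)\le Q_0(A_t)\text{ for all }t\},$$
$$K_1=\{P\in core_{\kappa(\mu_1)}(\mu_1)\mid P(A_t^c)\le Q_1(A_t^c)\text{ for all }t\}.$$
The closed set $K_i$ contains $Q_i$, and it contains $core(\mu_i)$ by (4). Let $\mu_i'$ be its lower envelope. Since $K_i$ is defined by upper bounds on probabilities of events, $core(\mu_i')=K_i$. Together with Proposition 3, this proves a).

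By construction, $v_0'(A_t)=Q_0(A_t)$ and $v_1'(A_t^c)=Q_1(A_t^c)$. So $\mathbf Q$ dominates $\boldsymbol\mu'$ and belongs to its core. This proves b).

We turn to c). For all $\mathbf P\in core(\boldsymbol\mu')$ we have $q_{\mathbf P}\le q_{\boldsymbol\mu'}=q_{\mathbf Q}$, so 2) and 3) are equivalent. By (8),
$$H_\Phi(\mathbf R)-H_\Phi(\mathbf Q)=\int_0^1(q_{\mathbf Q}-q_{\mathbf R})\,\Phi''\,dt.$$
The integrand is continuous and nonnegative, and $\Phi''>0$. So 1) and 3) are equivalent.

If 4) holds, then $q_{\mathbf R}(t)$ is attained at $A_t$ and equals $q_{\mathbf Q}(t)$. This gives 3).

Conversely, assume 3). Then
$$q_{\mathbf R}(t)\le(1-t)R_0(A_t)+tR_1(A_t^c)\le(1-t)Q_0(A_t)+tQ_1(A_t^c)=q_{\mathbf R}(t).$$
The equalities in 4) follow for $0<t<1$. They extend to the endpoints, because $A_1=X$ and $A_0=A_t$ for small $t$. We also see that $A_t$ attains $q_{\mathbf R}(t)$ for every $t$.

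Suppose that $R_0(x)+R_1(x)>0$ and that $R_0(x)/(R_0(x)+R_1(x))$ differs from $y(x)$. Choose $t$ strictly between these two numbers. By (2), moving $x$ into or out of $A_t$ strictly decreases the error under $\mathbf R$, which is impossible. Hence $y$ is a normalized likelihood ratio of $\mathbf R$. ∎

**Remark 1.** For 2-monotone measures, a) gives $\mu_i'=\mu_i$. The equivalence of 1) and 2) is then Theorem 1 of [6]. Part b) and condition 4) correspond to Propositions 4 and 3 there. In general, each $\mu_i'$ depends on both hypotheses, but not on $\Phi$ or $t$.

**Remark 2.** The same enlargement works for any number $N$ of independent observations, by the argument of [13]. The variable $y$ is stochastically smallest on $K_0$ under $Q_0$, and stochastically largest on $K_1$ under $Q_1$. The Bayes test between $Q_0^N$ and $Q_1^N$ rejects the first hypothesis when
$$(1-t)\prod_jy(x_j)\le t\prod_j(1-y(x_j)).$$
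This event is decreasing in each $y(x_j)$. So both error probabilities are largest under $\mathbf Q$, and the test is minimax for the enlarged hypotheses.

One can also work directly with the sets $core_\delta(\mu_i)$, each of which depends on one hypothesis only. The conclusions are then approximate, and they hold on Polish spaces as well. Write $\|\Phi\|=\int_0^1\Phi''(t)\,dt$.

**Corollary 1.** *Assume either that $X$ is finite, $\mu_0,\mu_1\in M_{mon}$ and $\delta\ge\max_i\kappa(\mu_i)$, or that the conditions of Proposition 4 hold and $\delta=\Delta(\varepsilon)$. Put $D=core_\delta(\boldsymbol\mu)$.*

*a) There is one pair $\mathbf Q\in D$ such that, for every convex $\Phi\in C^2[0,1]$,*
$$H_\Phi(\mathbf Q)\le\inf_{core(\boldsymbol\mu)}H_\Phi,\qquad H_\Phi(\mathbf Q)\le\inf_DH_\Phi+\delta\|\Phi\|.$$

*b) Let $\Phi''\ge c>0$, and let $\mathbf R$ minimize $H_\Phi$ on $D$. Then, for every $\mathbf P\in D$ and every convex $\Psi\in C^2[0,1]$,*
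$$H_\Psi(\mathbf R)\le H_\Psi(\mathbf P)+\delta\|\Phi\|\max\frac{\Psi''}{\Phi''},\qquad q_{\mathbf P}\le q_{\mathbf R}+\sqrt{2\delta\|\Phi\|/c}.$$

**Proof.** Proposition 1 or Proposition 4 gives $\mathbf Q\in D$ with $q_{\mathbf Q}\ge q_{\boldsymbol\mu}$. Part a) follows from (1) and (8).

For b), put $s=q_{\mathbf Q}+\delta-q_{\mathbf R}$. By (1), $s\ge(q_{\mathbf P}-q_{\mathbf R})_+$. By (8),
$$\int_0^1s\,\Phi''\,dt=\delta\|\Phi\|+H_\Phi(\mathbf R)-H_\Phi(\mathbf Q)\le\delta\|\Phi\|.$$
Applying (8) to $\Psi$ gives the first inequality. The function $q_{\mathbf P}-q_{\mathbf R}$ is 2-Lipschitz and vanishes at both endpoints. If it takes a value $h>0$, its positive part has integral at least $h^2/2$. Thus $ch^2/2\le\delta\|\Phi\|$. ∎

## 5 Optimality of the enlargement

The logarithm in $\Delta(\varepsilon)$ is needed even for a simple alternative, and even if the pair is only required to be approximately least favorable. The construction uses the fact that entropy is affine up to a bounded error, a device familiar from Ribe's example [18].

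**Theorem 2.** *Let $k\ge2$, $n=k(k+1)$ and $0<\varepsilon\le n^{-5}$. On a set of $n$ points there are $\mu_0\in M_{coh}$ with $\operatorname{def}(\mu_0)\le\varepsilon$ and $\mu_1\in M_{pr}$ with the following property. If $\mathbf Q\in core_\delta(\boldsymbol\mu)$ and $q_{\mathbf P}\le q_{\mathbf Q}+\delta$ for all $\mathbf P\in core(\boldsymbol\mu)$, then*
$$\delta\ge\frac{\varepsilon}{12}\log_2k.$$

**Proof.** Let $X=\{1,\dots,k\}\times\{1,\dots,k+1\}$. To $A\subseteq X$ assign the vector $a(A)$ with coordinates $a_i=\max\{l\mid(i,l)\in A\}$, where $\max\varnothing=0$. For $a\in\{0,\dots,k+1\}^k$, let $h(a)$ be the Shannon entropy, in bits, of the empirical distribution of $a_1,\dots,a_k$. Put
$$U(a)=k\sum_ia_i-h(a),\qquad u(A)=U(a(A))-k|A|.$$
Since $0\le h\le\log_2k\le k$, the function $U$ is nondecreasing and takes values in $[0,kn]$. Hence $|u|\le kn$. Also $u(\varnothing)=u(X)=0$.

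The empirical distributions of $a\vee b$ and $a\wedge b$ have the same average as those of $a$ and $b$. The entropy of the average of two distributions exceeds their mean entropy by an amount in $[0,1]$. Therefore
$$h(a)+h(b)\le h(a\vee b)+h(a\wedge b)+2.$$
Now $a(A\cup B)=a(A)\vee a(B)$ and $a(A\cap B)\le a(A)\wedge a(B)$. Using the monotonicity of $U$, we get
$$u(A\cup B)+u(A\cap B)\le u(A)+u(B)+2.\tag{9}$$

Call a set *proper* if it differs from $\varnothing$ and $X$. Let $r=1/(6kn)$. Define $v_0(\varnothing)=0$, $v_0(X)=1$, and, for proper $A$,
$$v_0(A)=\frac{|A|}n+s_A,\qquad s_A=r+\frac\varepsilon2u(A).$$
The indicator of the family of proper sets is submodular. So the defect is at most $\varepsilon$ by (9).

We check coherence next. Since $\varepsilon\le n^{-5}$ and $6k^2\le n^2$, we have $|s_A-r|\le r/(2n)$. For proper $A$, let $P_A$ give mass $1/n+s_A/|A|$ to each point of $A$ and mass $1/n-s_A/|A^c|$ to each other point. Then
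$$|nP_A(x)-1|\le2rn=\frac1{3k}.\tag{10}$$
So $P_A$ is a probability measure, and $P_A(A)=v_0(A)$. For any other proper set $B$,
$$P_A(B)-\frac{|B|}n=s_A\left(\frac{|B\cap A|}{|A|}-\frac{|B\setminus A|}{|A^c|}\right)\le\left(r+\frac r{2n}\right)\left(1-\frac1n\right)\le r-\frac r{2n}\le s_B.$$
Thus $v_0=\max_AP_A$, and its dual $\mu_0$ is coherent.

For $j=1,\dots,k$ let $\pi_j(i)\in\{1,\dots,k\}$ be congruent to $i+j$ modulo $k$. Consider the proper sets
$$B_j=\{(i,l)\mid l\le j\},\qquad T_j=\{(i,l)\mid l\le\pi_j(i)\}.$$
We have $u(B_j)=0$ and $u(T_j)=-\log_2k$. Moreover,
$$\sum_j1_{B_j}=\sum_j1_{T_j},\qquad\text{and hence}\qquad\frac1k\sum_j[v_0(B_j)-v_0(T_j)]=\frac\varepsilon2\log_2k.\tag{11}$$

Let $\mu_1=R$, where $R(i,l)=w_l/n$ and $w_l=3/2-(l-1)/k$. Put $m_j=w_j-1/(2k)\in(1/2,3/2)$ and $t_j=1/(1+m_j)\le2/3$. The ratio $w_l/m_j$ is at least $1+1/(3k)$ for $l\le j$, and at most $1-1/(3k)$ for $l>j$. By (10), $(1-t_j)P_{B_j}(x)\le t_jR(x)$ on $B_j$, and the reverse inequality holds off $B_j$. Therefore
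$$q_{(P_{B_j},R)}(t_j)=(1-t_j)v_0(B_j)+t_jR(B_j^c).$$

For a pair $\mathbf Q$ as in the statement, this number is at most
$$q_{\mathbf Q}(t_j)+\delta\le(1-t_j)Q_0(B_j)+t_j(R(B_j^c)+\delta)+\delta.$$
It follows that $Q_0(B_j)\ge v_0(B_j)-5\delta$. We also have $Q_0(T_j)\le v_0(T_j)+\delta$, and $\sum_jQ_0(B_j)=\sum_jQ_0(T_j)$. So (11) gives $6\delta\ge(\varepsilon/2)\log_2k$. ∎

**Corollary 2.** *For all sufficiently small $\varepsilon>0$, the bound $\Delta(\varepsilon)$ cannot be replaced by $\varepsilon\ln(1/\varepsilon)/100$ in Theorem 1, in Proposition 4, or in Corollary 1 a).*

**Proof.** Take the largest $k$ allowed in Theorem 2. Then $k\sim\varepsilon^{-1/10}$, and $120\ln2<100$. Each of the three statements supplies a pair satisfying the hypothesis of Theorem 2. For Corollary 1 a), this follows from (8) by concentrating $\Phi''$ near a given $t$. ∎

The next two examples show that coherence is needed for a bound independent of $n$, and that the cores have to be enlarged.

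**Example 2.** We use a covering construction of the kind known from pathological submeasures [12]. Let $X$ consist of the $m$-element subsets of $\{1,\dots,2m\}$, and let $S_i=\{x\in X\mid i\in x\}$. Let $N(A)$ be the least number of sets $S_i$ that cover $A$, so that $N(X)=m+1$. Put $\ell=\log_2(m+2)$, and for $0<\varepsilon\le1/\ell$ define
$$v(A)=\varepsilon\log_2(1+N(A))+(1-\varepsilon\ell)\frac{|A|}n.$$
Since $N$ is monotone and subadditive, $v$ is a capacity and its dual $\mu$ has defect at most $\varepsilon$.

Every probability measure gives mass at least $1/2$ to some $S_i$, while $v(S_i)=1/2-\varepsilon(\ell/2-1)$. Thus $core_\delta(\mu)$ is empty for $\delta<\varepsilon(\ell/2-1)$. As $2^m\le n\le4^m$, this threshold has order $\varepsilon\ln\ln n$ for large $m$. So the order of the last term in Proposition 3 b) cannot be reduced.

**Example 3.** Let $X$ be the disjoint union of $m$ blocks $\{x_{j1},x_{j2},x_{j3}\}$ and the set $\Omega=\{0,1\}^m$. Put $\eta=1/(2m+1)$ and $\Omega_j=\{\omega\in\Omega\mid\omega_j=1\}$. Let $K$ consist of the probability measures that give mass $2\eta$ to every block and satisfy
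$$P(\{x_{j1}\}\cup\Omega_j)=P(\{x_{j2}\}\cup\Omega_j)=\eta,\qquad j=1,\dots,m.$$
Then $K$ is the core of its lower envelope $\mu_0$. The masses on block $j$ are $\eta(s_j,s_j,2-2s_j)$, and every vector $s\in[0,1]^m$ occurs.

Give the points of each block the weights $1,1,2$, and let $c_j(A)$ be the weight of $A$ in block $j$. The function $w(A)=\eta\sum_j\min\{2,c_j(A)\}$ is submodular, and $w\le v_0\le w+\eta$. Hence $\operatorname{def}(\mu_0)\le2\eta$.

Let $\mu_1$ be a probability measure with masses $\eta(1,0,1)$ on every block. For $\mathbf Q\in core(\boldsymbol\mu)$ we have $q_{\mathbf Q}(t)=\sum_x\min\{(1-t)Q_0(x),tQ_1(x)\}$. At $t=2/3$, block $j$ contributes $\eta(2-s_j)/3$. At $t=1/2$, it contributes at most $\eta(1+s_j)/2$, with equality for $s_j=1/2$. The contribution of $\Omega$ always lies in $[0,\eta]$.

Let $\bar s$ be the mean of the numbers $s_j$ of $Q_0$. Comparing $\mathbf Q$ with pairs for which $s\equiv0$ and $s\equiv1/2$, we obtain
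$$\max_{\mathbf P\in core(\boldsymbol\mu)}\max_t\,[q_{\mathbf P}(t)-q_{\mathbf Q}(t)]\ge m\eta\max\left\{\frac{\bar s}3,\frac14-\frac{\bar s}2\right\}-\eta\ge\frac{m\eta}{10}-\eta.$$
As $m\to\infty$, the defect tends to zero while the right-hand side tends to $1/20$. So no pair in the original cores is even approximately least favorable.

## 6 Concluding remarks

For coherent lower probabilities on finite sets, a defect $\varepsilon$ in 2-monotonicity can be compensated by an enlargement of order $\varepsilon\ln(1/\varepsilon)$. After this enlargement the conclusions of Huber-Strassen theory hold exactly, and the order is optimal uniformly in the size of the set.

Several questions remain. The constants in Theorem 1 and Corollary 2 do not match. The fixed point argument does not provide an efficient algorithm, although Corollary 1 gives an approximate solution by convex minimization. Finally, on Polish spaces we have proved the statements about error functions, nested tests and functionals. We do not know whether the exact inequalities (4) can be achieved there with an enlargement of the same order.
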